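# Minimax Sample Complexity of Loss-Guided Generation for Risk-Averse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model against the worst $\tau$-fraction of its inputs is expensive. For a class of dimension $d$, reaching excess Conditional Value-at-Risk (CVaR) $\varepsilon$ takes order $d/(\tau\varepsilon^2)$ ordinary samples. Kim et al. (2025) proposed steering a generative model toward high-loss inputs, but their guarantee remains polynomial in $1/\tau$ for every choice of guidance. We determine how much guidance can save. For every class of bounded losses whose level sets have VC dimension at most $d$, convex or not, an ensemble with excess CVaR $\varepsilon$ can be learned from

$$\tilde O\!\left(\frac d{\varepsilon^2}+\frac{d\log(1/\tau)}{\varepsilon}\right)$$

loss-guided samples. The learner needs neither the data density nor any normalizing constant. Both terms are necessary, even with arbitrary adaptive guidance. Thus tails as rare as $e^{-1/\varepsilon}$ cost no more samples than the mean, up to powers of $\log(1/\varepsilon)$. The same algorithm handles every law-invariant convex risk measure that is insensitive to sufficiently rare events. In contrast, a learner that must return one member of the class needs order $d/(\tau\varepsilon^2)$ samples in the worst case, however it guides the generator.

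## 1 Introduction

Risk-averse learning judges a model by its worst outcomes. The standard criterion is CVaR at confidence level $\beta$, the mean loss on the worst $\tau=1-\beta$ fraction of inputs (Rockafellar and Uryasev, 2000). Only one ordinary sample in $1/\tau$ falls in this tail, and the sample complexity grows accordingly.

Guided generative models suggest a remedy, since they aim to sample from a reweighted version of the data distribution $p$. Kim et al. (2025) weight $p$ by the loss of a pretrained model, generate a dataset from the resulting distribution $q$, and minimize an importance-weighted CVaR objective. Their experiments show gains at high confidence levels. Their analysis, for convex losses, has the noise term $1+\tau^{-2}\mathbb E_p[(w^*)^2p/q]$ with $w^*\ge1$. This is at least $\tau^{-2}$ for every $q$. The question behind their proposal therefore remains: *how much of the cost of rarity can guided generation remove, and for which models?*

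The difficulty is that the tail depends on the model. Data generated from the failures of one model need not reveal the failures of the next. We answer the question up to logarithmic factors, as summarized in Table 1.

Table 1: Minimax number of samples for excess CVaR $\varepsilon$. The tilde hides a factor polylogarithmic in the displayed bound divided by $d$.

| Output | Unguided samples | Guided samples |
|---|---|---|
| One model from the class | $\tilde\Theta\big(d/(\tau\varepsilon^2)\big)$ | $\tilde\Theta\big(d/(\tau\varepsilon^2)\big)$ |
| Ensemble | $\tilde\Theta\big(d/(\tau\varepsilon^2)\big)$ | $\tilde\Theta\big(d/\varepsilon^2+d\log(1/\tau)/\varepsilon\big)$ |

**Framework Design.** We guide the generator by the excess loss accumulated over all earlier checkpoints. These weights only increase, so it suffices to sample their increments. The output is the uniform ensemble of the checkpoints.

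**Theoretical Analysis.** Theorem 1 gives the upper bound for arbitrary data distributions, nonconvex classes, and general law-invariant convex risk measures. It can also meet prescribed CVaR targets at all levels in $[\tau,1]$ at the cost of the single level $\tau$.

**Matching Lower Bounds.** Theorem 2 shows that both terms of the rate are necessary. It also shows that neither guidance nor ensembling alone improves the worst-case rate.

## 2 Related Work

**Risk-Averse Learning from Ordinary Samples.** For convex Lipschitz losses, Levy et al. (2020) give nearly matching bounds of order $1/(\tau\varepsilon^2)$ for CVaR. Aigner-Horev et al. (2026) study distributionally robust learning of VC classes from i.i.d. data. The unguided column of Table 1 follows from standard arguments, which we include for comparison.

**Adaptive Sampling for Risk Minimization.** Curi et al. (2020) adaptively sample from a fixed dataset. Asness et al. (2026) combine importance sampling with proximal steps for convex objectives on finitely many scenarios. Brenner and Amin (2026) repeatedly steer a learned density toward the worst case for the current decision. These works develop optimization methods, whereas we study the minimax number of generated samples.

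**Boosting and Interactive Learning.** Concentrating on past failures is the idea of boosting by filtering (Freund, 1995), and capped exponential weights appear in Domingo and Watanabe (2000). Zhai et al. (2021) control the training CVaR with an ensemble of $O(\varepsilon^{-2}\log(1/\tau))$ models. Fitting each of these on a fresh sample would cost order $d\,\varepsilon^{-4}\log(1/\tau)$. Zhang et al. (2024) and Peng (2024) overcome a similar obstacle for the maximum risk over $k$ given distributions, obtaining rates near $(d+k)/\varepsilon^2$; see also Haghtalab et al. (2025). The reuse of samples across iterations by Zhang et al. is a precedent for ours. Here, however, there is no finite list of distributions.

Two results for classification are especially close. Głuch and Urbanke (2021) obtain exponential savings from random counterexamples in the realizable case. Balcan and Hanneke (2012) obtain a $(1+\varepsilon)$-approximation of the best error with about $d/\varepsilon^2$ class-conditional queries. Their learner has free access to a large unlabeled pool and uses a cover of the class under the input distribution. Our learner pays for every input that it sees.

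**Scope and Distinctiveness of the Proposed Approach.** We borrow defensive mixtures from Hesterberg (1995) and dyadic rebuilding from Bentley and Saxe (1980). The single-model lower bound combines a bandit change of measure (Auer et al., 2002) with the singleton class, a familiar obstacle to proper learning (Bousquet et al., 2020). To our knowledge, the matching bounds for guided ensembles and the upper bound for general risk measures are new.

## 3 Preliminaries and Problem Formulation

### 3.1 Guided Sampling

Let $p$ be an unknown distribution on a space $\mathcal X$. A point $x$ includes its label, if there is one. To draw a *guided sample*, the learner chooses a bounded function $w:\mathcal X\to[0,\infty)$ and receives one point from

$$q(dx)=\frac{w(x)\,p(dx)}{\mathbb E_p[w]}.$$

It receives a null symbol if $\mathbb E_p[w]=0$. The choice of $w$ may depend on all earlier samples, and the denominator is not revealed. *Unguided* sampling means $w\equiv1$. This is the ideal sampler in the analysis of Kim et al. (2025), except that the weight may change during training.

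### 3.2 Risk-Averse Learning

Each model $\theta\in\Theta$ has a known loss function $\ell_\theta:\mathcal X\to[0,1]$. We make the usual measurability assumptions. An *ensemble* is a finitely supported distribution $\mu$ on $\Theta$, with loss $\ell_\mu(x)=\mathbb E_{\theta\sim\mu}\ell_\theta(x)$.

For a law $F$ on $[0,1]$ and $s\in(0,1]$, the CVaR with tail mass $s$ is

$$C_s(F)=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac1s\mathbb E_{Y\sim F}(Y-\alpha)^+\Big\}=\int_0^1\min\Big\{1,\frac{F((a,1])}{s}\Big\}\,da. \tag{1}$$

The minimum is attained at the smallest $\alpha\in[0,1]$ with $F((\alpha,1])\le s$. As $s$ increases, $C_s(F)$ is nonincreasing and $sC_s(F)$ is nondecreasing.

We consider finite-valued risk measures of the form

$$\rho(F)=\sup_{\pi\in\mathcal M}\Big\{\int C_s(F)\,\pi(ds)-c(\pi)\Big\}, \tag{2}$$

where $\mathcal M$ is a set of probability measures on $(0,1]$ and $c$ is a penalty. Every law-invariant convex risk measure on an atomless standard probability space has this form (Kusuoka, 2001; Frittelli and Rosazza Gianin, 2005; Jouini et al., 2006). For a function $f$ on $\mathcal X$, the quantities $\rho(f)$, $C_s(f)$ and $\mathbb E f$ refer to its law under $p$.

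**Definition 1.** A number $\eta\in(0,1]$ is an *$\varepsilon$-resolution* of $\rho$ if $|\rho(F)-\rho(F')|\le\varepsilon$ whenever $F$ and $F'$ are within total variation distance $\eta$.

By (1), $\varepsilon\tau$ is an $\varepsilon$-resolution of $C_\tau$. The learner's goal is a small *excess risk* $\rho(\ell_\mu)-\inf_{\theta\in\Theta}\rho(\ell_\theta)$.

## 4 Risk-Averse Ensemble Training via Accumulated-Loss Guidance

With far fewer than $1/\tau$ samples, a newly fitted model may fail on a set of mass $\tau$ that the data never reached. We allow such failures and prevent them from recurring on the same inputs.

**Key Idea.** We fit $T$ checkpoints. Each input may accumulate about $K$ units of excess loss, which costs only $K/T$ after averaging. As an input uses up this allowance, its weight rises to one, and later checkpoints must account for it.

Three further ideas give the optimal rate.

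1. The weights are monotone in time, so we sample their increments over dyadic blocks of rounds.
2. The weighted region can be much larger than the tail, which increases estimation error. A large weighted region also means that much of the loss has been absorbed by the allowance. We choose weights for which this gain cancels the extra error.
3. To treat all quantile levels together, we split the range of the loss into bands and charge each band in proportion to its width.

### 4.1 Algorithm

Fix $\varepsilon,\delta\in(0,1/2]$ and an $\varepsilon$-resolution $\eta$ of $\rho$. Let $L=\max\{3,\ln(1/\eta)\}$. Let $h$ be the smallest positive integer with $2^h>\lceil 11h^2L/\varepsilon\rceil$, so that $h=O(\log(L/\varepsilon))$. Set

$$T=\lceil 11h^2L/\varepsilon\rceil,\qquad K=L(2+\ln T),\qquad n_1=1024h,\qquad n_2=2048h\lceil T/L^2\rceil.$$

We use a steep weight function and a gentle one:

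$$\varphi_1(y)=\mathbf 1\{y\ge0\}\min\{1,e^{y-L}\},\qquad \varphi_2(y)=\mathbf 1\{y\ge2L\}\min\{1,e^{(y-K)/L}\}.$$

**Algorithm 1** Ensemble Training via Accumulated-Loss Guidance

**Input:** class $\Theta$, risk measure $\rho$, guided sampler, parameters $d,\varepsilon,\delta,\eta$

**Output:** ensemble $\mu$

1. Round all losses up to multiples of $1/\lceil1/\varepsilon\rceil$.
2. Create one monitor for each dyadic interval $I\subseteq\{0,\dots,2^h-1\}$.
3. For $t=1,\dots,T$, perform Lines 4 and 5.
4. Among pairs $(\theta,F)$ for which every monitor $I$ accepts $(\psi_{I,F}\circ\ell_\theta,\ b_I(F))$, choose $(\theta_t,F_t)$ with $\rho(F_t)$ within $\varepsilon$ of the infimum.
5. Update each monitor $I$ with $(\Delta_I(F_t),\ \psi_{I,F_t}\circ\ell_{\theta_t},\ b_I(F_t))$.
6. Return the uniform distribution on $\theta_1,\dots,\theta_T$.

**Line 1:** Inside the algorithm, $\ell_\theta$ denotes the rounded loss. Let $\mathcal G$ consist of all functions $\psi\circ\ell_\theta$, where $\theta\in\Theta$ and $\psi:[0,1]\to[0,1]$ is nondecreasing with $\psi(0)=0$.

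**Line 2:** An interval $I=\{j,\dots,j'-1\}$ is dyadic if $j'-j$ is a power of two dividing $j$. For $0\le j<2^h$, put $s_j=\eta^{j/(2^h-1)}$. Given a law $F$ on $[0,1]$, let $a_j(F)$ be the smallest $a\in[0,1]$ with $F((a,1])\le s_j$, and put $a_{2^h}(F)=1$. Note that $a_0(F)=0$. The band associated with $I$ has width, ramp function and budget

$$\Delta_I(F)=a_{j'}(F)-a_j(F),\qquad \psi_{I,F}(y)=\min\Big\{1,\frac{(y-a_j(F))^+}{\Delta_I(F)}\Big\},\qquad b_I(F)=\int\psi_{I,F}\,dF\le s_j .$$

We set $\psi_{I,F}=0$ if the width is zero.

**Line 4:** The law $F$ is an optimistic guess of the loss distribution of $\theta$. This step draws no samples. If no pair is accepted, any pair may be chosen.

**Line 5:** A monitor receives one triple $(\Delta_t,g_t,b_t)\in[0,1]\times\mathcal G\times[0,1]$ per round. It maintains an accumulated loss and a clock,

$$S_t(x)=\sum_{t'\le t}\Delta_{t'}g_{t'}(x),\qquad W_t=\sum_{t'\le t}\Delta_{t'}.$$

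Put $w_{i,0}=0$, and let $m(u)$ be the largest power of two dividing $u$. When $\lfloor W_t\rfloor$ first reaches $u\ge1$, the monitor computes, for $i=1,2$,

$$w_{i,u}=\varphi_i(S_t),\qquad v_{i,u}=w_{i,u}-w_{i,u-m(u)},\qquad (z_{i,u},\nu_{i,u})=\texttt{Estimate}\big(v_{i,u},\,n_im(u)\big).$$

The subroutine $\texttt{Estimate}(v,k)$, given in Appendix A.1, is the only step that draws samples. It returns a rough upper estimate $z$ of $\mathbb Ev$ and a weighted empirical measure $\nu$ with $\nu(g)\approx\mathbb E[vg]$ for all $g\in\mathcal G$.

Define $U(0)=\emptyset$ and $U(u)=\{u\}\cup U(u-m(u))$. While the integer part of its clock is $u$, the monitor *accepts* $(g,b)$ if, for both $i=1,2$,

$$\Big(\sum_{u'\in U(u)}\nu_{i,u'}(g)\Big)^{1/2}\le\sqrt b+\sqrt{r_{i,u}},\qquad\text{where}\quad r_{i,u}=\sum_{u'\in U(u)}\frac{z_{i,u'}}{n_im(u')}. \tag{3}$$

**Guidance Mechanism.** Every weight sent to the generator has the form $z+v_{i,u}(x)$ with $z>0$. It depends on $x$ only through the losses of earlier checkpoints. Its largest and smallest values differ by a factor of at most $1+2T/\eta$.

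### 4.2 Theoretical Analysis

**Assumption 1** (Finite dimension)**.** For every $a\in[0,1]$, the family of sets $\{x:\ell_\theta(x)>a\}$, $\theta\in\Theta$, has VC dimension at most $d$, where $d\ge1$.

This holds whenever the loss class has pseudo-dimension at most $d$. It requires no convexity, smoothness or realizability.

**Theorem 1** (Upper Bound)**.** *Suppose that Assumption 1 holds, $\rho$ has the form (2), and $\eta$ is an $\varepsilon$-resolution of $\rho$. Let $L=\max\{3,\ln(1/\eta)\}$. For an absolute constant $C$, Algorithm 1 always draws at most*

$$n=C\,\big(d+\log(1/\delta)\big)\Big(\frac1{\varepsilon^2}+\frac L\varepsilon\Big)\log^8\frac L\varepsilon \tag{4}$$

*guided samples. For every $p$, with probability at least $1-\delta$, its output satisfies*

$$\rho(\ell_\mu)\le\inf_{\theta\in\Theta}\rho(\ell_\theta)+5\varepsilon.$$

Say that a learner *succeeds* on a class if, for every $p$, its excess $C_\tau$ is at most $\varepsilon$ with probability at least $3/4$.

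**Theorem 2** (Lower Bounds)**.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge10$, $0<\varepsilon\le1/512$ and $\tau\in(0,1]$. In each case below, there is a finite class of $\{0,1\}$-valued losses satisfying Assumption 1 on which every successful learner with sample budget $n$ obeys the stated bound.*

*(a) With arbitrary guidance and ensemble output,*

$$n\ge c_0\Big(\frac d{\varepsilon^2}+\frac{d\log(1/\tau)}{\varepsilon\log(1/\varepsilon)}\Big).$$

*(b) With arbitrary guidance and output in $\Theta$, $n\ge c_0\,d/(\tau\varepsilon^2)$.*

*(c) With unguided samples and ensemble output, $n\ge c_0\,d/(\tau\varepsilon^2)$.*

Table 1 follows from these theorems, with $\eta=\varepsilon\tau$, and the standard unguided upper bound in Appendix A.5.

**Remark 1** (The Cost of Rarity)**.** For CVaR with $\tau\ge e^{-1/\varepsilon}$ and constant $\delta$, the bound (4) is $O(d\,\varepsilon^{-2}\log^8(1/\varepsilon))$. Up to the logarithm, this is the cost of learning under the mean loss. Theorem 2(a) shows that the range of $\tau$ is sharp, up to powers of $\log(1/\varepsilon)$ in the exponent.

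**Remark 2** (Using the Ensemble)**.** If the loss is convex in the model's output, as the squared error is, averaging the outputs of the checkpoints gives a loss at most $\ell_\mu$ pointwise. Theorem 1 then applies to this deterministic predictor. If $\Theta$ and $\theta\mapsto\ell_\theta(x)$ are convex, it applies to the single model $T^{-1}\sum_t\theta_t$. The obstruction in Theorem 2(b) thus requires nonconvexity.

**Remark 3** (Inexact Guidance)**.** Suppose that, given the past, each sample has a law within total variation $\delta/n$ of the requested one. Coupling the samples one at a time increases the failure probability by at most $\delta$. For CVaR, this tolerance is inverse polylogarithmic in $1/\tau$.

## 5 Applications to Other Risk Measures

The bounds in this section follow from Theorem 1 with constant $\delta$.

**All Quantile Levels at Once.** Kim et al. (2025) observe that optimizing one extreme level can worsen performance at others. Given targets $c(s)\in[0,1]$, take $\rho(F)=\sup_{s\in[\tau,1]}\{C_s(F)-c(s)\}$, which has $\varepsilon$-resolution $\varepsilon\tau$. If some model meets all the targets, the output meets all of them within $5\varepsilon$, including the target for the mean. The cost remains $\tilde O(d/\varepsilon^2+d\log(1/\tau)/\varepsilon)$.

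**Spectral Risks.** Kim et al. also suggest adapting guidance to risks such as extremiles. A spectral risk whose spectrum is bounded by $M$ equals $\int_0^1f(F((a,1]))\,da$ for an $M$-Lipschitz function $f$. Hence $\eta=\varepsilon/M$ is an $\varepsilon$-resolution, and the cost is $\tilde O(d/\varepsilon^2+d\log M/\varepsilon)$.

**Kullback–Leibler Robustness.** Let $\rho(f)=\sup\{\mathbb E_qf:\mathrm{KL}(q\|p)\le r\}$. By data processing, an event of $p$-probability at most $\eta$ has $q$-probability at most $(r+\ln2)/\ln(1/\eta)$. Applying this to a maximal coupling shows that $\eta=e^{-(r+1)/\varepsilon}$ is an $\varepsilon$-resolution. The cost is $\tilde O(d(1+r)/\varepsilon^2)$.

## 6 Discussion, Limitations of Work, and Future Directions

Guidance and ensembling together reduce the dependence on the tail probability from a factor of $1/\tau$ to an additive term logarithmic in $1/\tau$. Weights built from checkpoint losses already attain this rate, and no other weights improve it beyond logarithmic factors.

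The results are statistical, and we report no experiments. Line 4 can be computationally hard for nonconvex classes. Accurate guided sampling from diffusion models is also intractable in the worst case under cryptographic assumptions (Gupta et al., 2024), and we do not show that training-free guidance meets the tolerance of Remark 3. Risk is measured under the distribution $p$ that the generator represents, so errors in the generator's own tails are not corrected. Our bounds depend on $d$, whereas the convex bound of Kim et al. depends on norms and smoothness. Natural next steps are to remove the logarithmic factors and to identify generators for which the required weights can be sampled efficiently.

## A Technical Results

We use the relative deviation inequalities of Vapnik and Chervonenkis in the following form.

**Fact 1** (Boucheron et al., 2005, Theorem 5.1)**.** Let $\hat Q$ be the empirical distribution of $N$ independent samples from $Q$. For a family of events with growth function $\Pi$, with probability at least $1-\delta$, every event $G$ in the family satisfies

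$$\Big|\sqrt{\hat Q(G)}-\sqrt{Q(G)}\Big|\le2\sqrt{\frac{\ln\Pi(2N)+\ln(8/\delta)}N}.$$

The cited theorem bounds $(Q-\hat Q)/\sqrt Q$ and $(\hat Q-Q)/\sqrt{\hat Q}$. A union bound over the two gives this version.

We also use the reverse triangle inequality in Euclidean space: for nonnegative $x_i,y_i$,

$$\Big|\sqrt{\textstyle\sum_ix_i}-\sqrt{\textstyle\sum_iy_i}\Big|^2\le\sum_i\big(\sqrt{x_i}-\sqrt{y_i}\big)^2. \tag{5}$$

In Appendices A.1–A.3, losses are rounded unless stated otherwise, and $\mathbb E$ integrates over $x\sim p$ with the algorithm's history held fixed.

### A.1 Estimation without Normalizing Constants

Put $\delta'=\delta/(2(h+1)T)$ and $D=dh+\log(1/\delta)$. Let $\zeta$ be the integer power of two in $(\eta/(2T),\eta/T]$.

**Lemma 1.** *For $v:\mathcal X\to[0,1]$ and an integer $h\le k\le n_2T$, there is a procedure $\texttt{Estimate}(v,k)$ that draws $O(kD)$ guided samples and returns a number $z\ge\zeta$ and a nonnegative measure $\nu$. With probability at least $1-\delta'$,*

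$$z\le4\,\mathbb Ev+\zeta,\qquad \Big|\sqrt{\nu(g)}-\sqrt{\mathbb E[vg]}\Big|\le\sqrt{z/k}\quad\text{for all }g\in\mathcal G. \tag{6}$$

*Proof.* Write $Z=\mathbb Ev$. For $z>0$, draw $X$ with weight $z+v$, and *mark* it with probability $v(X)/(z+v(X))$. If $Q$ is the joint law of the point and its mark, then

$$y:=Q(\text{unmarked})=\frac z{z+Z},\qquad Q(X\in G,\text{ marked})=\frac{\mathbb E[v\mathbf 1_G]}{z+Z}.$$

*Choosing $z$.* To test a value $z$, estimate $y$ within $1/12$, with failure probability $\delta'/(2h)$. By Hoeffding's inequality, this takes $O(\log(h/\delta'))$ samples. The value passes if the estimate is at least $7/12$. When the estimate is accurate, passing implies $Z\le z$ and failing implies $z<2Z$.

Declare that $1$ passes and $\zeta/2$ fails. Binary search over the intermediate powers of two finds a value $z$ that passes while $z/2$ fails. It takes at most $h$ tests, since $\log_2(2/\zeta)\le2L+h+2<2^h$. With probability at least $1-\delta'/2$, we obtain $Z\le z\le\max\{4Z,\zeta\}$. In particular, $y\ge1/2$. This stage uses $O(hD)=O(kD)$ samples.

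*Constructing $\nu$.* Draw $N$ fresh samples from $Q$. Let $\hat Q$ be their empirical distribution and $\hat y$ the unmarked frequency. Define

$$\nu(G)=z\,\hat Q(X\in G,\text{ marked})/\hat y,$$

with $\nu=0$ if $\hat y=0$.

Apply Fact 1 to the unmarked event and the events $\{\ell_\theta(X)>a,\text{ marked}\}$, where $a<1$ ranges over the rounding grid. Rounding does not change these level sets. By Sauer's lemma, $\Pi(2N)\le1+\lceil1/\varepsilon\rceil(2eN/d)^d$. Since $\log k$ and $\log(1/\varepsilon)$ are $O(h)$, some $N=O(kD)$ makes all square-root deviations at most $\xi=1/(5\sqrt k)$, with probability at least $1-\delta'/2$.

On this event, $\sqrt{\hat y}\ge1/\sqrt2-1/5\ge1/2$. For a level set $G$, write $Q_G$ and $\hat Q_G$ for its true and empirical marked probabilities. Since $Q_G\le1-y\le y$,

$$\left|\sqrt{\frac{\hat Q_G}{\hat y}}-\sqrt{\frac{Q_G}y}\right|\le\frac\xi{\sqrt{\hat y}}+\frac{\sqrt{Q_G}\,\xi}{\sqrt{y\hat y}}\le4\xi\le\frac1{\sqrt k}.$$

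Multiplying by $\sqrt z$ proves (6) for $g=\mathbf 1_G$. Every $g\in\mathcal G$ is a combination of these indicators with nonnegative coefficients summing to at most one. Inequality (5) extends the bound to $g$. ∎

### A.2 Guarantee for One Monitor

**Lemma 2.** *Suppose that all calls to $\texttt{Estimate}$ by a monitor satisfy (6).*

*(i) The monitor always accepts every pair $(g,b)$ with $g\in\mathcal G$ and $\mathbb Eg\le b$.*

*(ii) Suppose that each $(g_t,b_t)$ is accepted before the update in round $t$. If $s\ge\max\{\eta,b_1,\dots,b_T\}$, then*

$$\mathbb E(S_T-K-2)^+\le\sum_{t=1}^T\Delta_tb_t+7Ls.$$

*Proof.* The increments $v_{i,u}$ take values in $[0,1]$, and $\sum_{u'\in U(u)}v_{i,u'}=w_{i,u}$. By (5) and (6), the left side of (3) is within $\sqrt{r_{i,u}}$ of $\sqrt{\mathbb E[w_{i,u}g]}$. As $w_{i,u}\le1$, this proves (i).

For (ii), let $u(t)=\lfloor W_{t-1}\rfloor$. Acceptance gives

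$$\mathbb E[w_{i,u(t)}g_t]\le\big(\sqrt{b_t}+2\sqrt{r_{i,u(t)}}\big)^2. \tag{7}$$

Let $\Phi_i(y)=\int_{-\infty}^y\varphi_i$, and define

$$B=\sum_t\Delta_tb_t\le sT,\qquad R_i=\sum_t\Delta_tr_{i,u(t)},\qquad Z_i=\mathbb E\varphi_i(S_T),\qquad P_i=\mathbb E\Phi_i(S_T-2).$$

*Step 1: Total estimation error.* For each $u$, the widths $\Delta_t$ with $u(t)=u$ sum to at most $2$. Also, $u'\in U(u)$ exactly when $u'\le u<u'+m(u')$. Therefore

$$R_i\le\frac2{n_i}\sum_{1\le u'\le W_T}z_{i,u'}.$$

The blocks $(u'-m(u'),u']$ of any one length are disjoint, so their increments sum pointwise to at most $\varphi_i(S_T)$. There are at most $h$ lengths, because $W_T\le T<2^h$. Using (6) and $T\zeta\le s$, we get

$$R_i\le\frac2{n_i}(4hZ_i+T\zeta)\le\frac{8h}{n_i}(Z_i+s). \tag{8}$$

*Step 2: A potential inequality.* We claim that $\varphi_i(S_t-2)\le w_{i,u(t)}$ pointwise. If $u(t)\ge1$, then the clock has advanced by less than $2$ between the definition of $w_{i,u(t)}$ and the end of round $t$. The same is true of the accumulated loss, and the claim follows by monotonicity. If $u(t)=0$, then $S_t\le W_t<2$, and both sides vanish.

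Since $\varphi_i$ is nondecreasing,

$$\Phi_i(S_t-2)-\Phi_i(S_{t-1}-2)\le\Delta_tg_t\,w_{i,u(t)}.$$

Summing over $t$, taking expectations, and applying (7) and Cauchy–Schwarz gives

$$P_i\le B+4\sqrt{BR_i}+4R_i. \tag{9}$$

*Step 3: The steep weight bounds the mass with large accumulated loss.* For $y\ge0$,

$$\Phi_1(y)=\varphi_1(y)-e^{-L}+(y-L)^+.$$

Consequently $\varphi_1(y)\le e^2(\Phi_1(y-2)+e^{-L})$ for all $y\ge0$. As $e^{-L}\le s$, this gives $Z_1\le8(P_1+s)$. By (8), (9) and $n_1=1024h$,

$$P_1\le2B+8R_1\le2sT+\frac{8P_1+9s}{16}.$$

Thus $P_1\le6sT$. Since $\Phi_1(2L-2)\ge L-2\ge1$, Markov's inequality yields

$$p(S_T\ge2L)\le6sT. \tag{10}$$

*Step 4: The gentle weight cancels the estimation error.* For $y\ge2L$,

$$\Phi_2(y)=L\big(\varphi_2(y)-1/T\big)+(y-K)^+.$$

It follows that, for every $y\ge0$,

$$\varphi_2(y)\le\frac2L\Big(\Phi_2(y-2)-(y-K-2)^+\Big)+\frac2T\mathbf 1\{y\ge2L\}. \tag{11}$$

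Indeed, both sides vanish for $y<2L$. For $2L\le y<2L+2$, the left side is at most $e^{2/L}/T\le2/T$, which equals the right side. For $y\ge2L+2$, the right side equals $2\varphi_2(y-2)\ge\varphi_2(y)$.

Evaluating (11) at $S_T$, taking expectations and using (10), we obtain

$$\mathbb E(S_T-K-2)^+\le P_2-\frac L2Z_2+6Ls. \tag{12}$$

By (8), $R_2\le(Z_2+s)/(256\lceil T/L^2\rceil)$. Substituting this and $B\le sT$ into (9) gives

$$P_2\le B+\frac L4\sqrt{s(Z_2+s)}+\frac{Z_2+s}{64}\le B+\frac L2(Z_2+s).$$

The terms in $Z_2$ now cancel in (12), leaving $B+6.5Ls$. ∎

### A.3 Proof of Theorem 1

*Sample count.* There are $h+1$ lengths of dyadic intervals. For each length and each $F$, the band widths sum to one. Writing $W_{T,I}$ for the final clock of monitor $I$, we therefore have $\sum_IW_{T,I}=(h+1)T$. In particular, there are at most $2(h+1)T$ calls to $\texttt{Estimate}$.

For $W\le T$, we have $\sum_{1\le u\le W}m(u)\le hW$. By Lemma 1, the total number of samples is

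$$O\big(h^2T(n_1+n_2)D\big)=O\Big(h^3D\Big(T+\frac{T^2}{L^2}\Big)\Big)=O\Big(D\Big(\frac{h^5L}\varepsilon+\frac{h^7}{\varepsilon^2}\Big)\Big).$$

This gives (4).

*The good event.* The arguments of each call are fixed before its samples are drawn. Applying Lemma 1 conditionally on the past and taking a union bound, all calls satisfy (6) with probability at least $1-\delta$. We work on this event.

By Lemma 2(i), every $\theta$ paired with the true law of $\ell_\theta$ is feasible in Line 4. Hence

$$\rho(F_t)\le\inf_\theta\rho(\ell_\theta)+\varepsilon\qquad\text{for all }t. \tag{13}$$

*Levels on the grid.* Fix $j$, and partition $\{j,\dots,2^h-1\}$ into a family $\mathcal D_j$ of at most $h$ dyadic intervals. For $y\in[0,1]$,

$$(y-a_j(F_t))^+=\sum_{I\in\mathcal D_j}\Delta_I(F_t)\psi_{I,F_t}(y). \tag{14}$$

Let $S_{T,I}$ be the final accumulated loss of monitor $I$, and set

$$\alpha=\frac1T\sum_ta_j(F_t)+\frac{h(K+2)}T.$$

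Applying (14) at $y=\ell_{\theta_t}(x)$ and averaging over $t$ gives

$$(\ell_\mu-\alpha)^+\le\frac1T\sum_{I\in\mathcal D_j}(S_{T,I}-K-2)^+.$$

All budgets of these monitors are at most $s_j$, and $s_j\ge\eta$. Lemma 2(ii), together with (14) integrated against $F_t$, yields

$$\mathbb E(\ell_\mu-\alpha)^+\le\frac1T\sum_t\int(y-a_j(F_t))^+F_t(dy)+\frac{7hLs_j}T.$$

Since $a_j(F_t)$ attains the minimum in (1),

$$C_{s_j}(\ell_\mu)\le\frac1T\sum_tC_{s_j}(F_t)+\frac{h(K+2+7L)}T\le\frac1T\sum_tC_{s_j}(F_t)+\varepsilon.$$

The last step uses $K+2+7L\le(h+10)L\le11hL$.

*All levels.* Consecutive levels satisfy $s_j/s_{j+1}\le e^{L/T}\le1+\varepsilon$. For $s\in[s_{j+1},s_j]$, the monotonicity properties stated after (1) give $C_s(\ell_\mu)\le C_{s_j}(\ell_\mu)+\varepsilon$ and $C_{s_j}(F_t)\le C_s(F_t)$. Thus

$$C_s(\ell_\mu)\le\frac1T\sum_tC_s(F_t)+2\varepsilon\qquad\text{for all }s\in[\eta,1]. \tag{15}$$

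Obtain $F_t'$ from $F_t$ by moving its top $\eta$ of probability mass to the point $1$. Then $C_s(F_t')\ge C_s(F_t)$ for all $s$, and $C_s(F_t')=1$ for $s\le\eta$. So (15) holds for every $s\in(0,1]$ with $F_t'$ in place of $F_t$. Integrate against $\pi$, subtract $c(\pi)$, and take the supremum in (2). By Definition 1 and (13),

$$\rho(\ell_\mu)\le\frac1T\sum_t\rho(F_t')+2\varepsilon\le\frac1T\sum_t\rho(F_t)+3\varepsilon\le\inf_\theta\rho(\ell_\theta)+4\varepsilon.$$

Finally, rounding increases each loss, and hence each risk, by an amount in $[0,\varepsilon]$. Returning to the original losses gives the bound $5\varepsilon$. ∎

### A.4 Proof of Theorem 2

We use two constructions. Write $[N]=\{1,\dots,N\}$.

**Construction 1: parts (b), (c), and the first term of (a).** Let $2\le N\le2/\tau$ be an integer, and let $\gamma=40\varepsilon\le1/10$. The domain is $\{\star\}\cup([d]\times[N])$, and $\Theta=[N]^d$. Put $\ell_\theta(\star)=0$ and $\ell_\theta(c,j)=\mathbf 1\{\theta_c=j\}$. No two points in the same group $c$ can be shattered, so Assumption 1 holds.

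Choose $\sigma\in[N]^d$ uniformly and set

$$p_\sigma(c,j)=\frac\tau{2d}\big(1-\gamma\mathbf 1\{j=\sigma_c\}\big).$$

The remaining mass is positive, does not depend on $\sigma$, and is placed at $\star$.

For single-model output, take $N=\lfloor2/\tau\rfloor$. For ensemble output, take $N=2$. In either case, the output's loss is nonzero on a set of mass at most $\tau$. Its CVaR is therefore its mean divided by $\tau$, and its excess risk is $\gamma V/2$, where

$$V=\frac1d\sum_c\mu\{\theta:\theta_c\ne\sigma_c\}.$$

A successful learner has $V\le1/20$ with probability at least $3/4$, so the expectation of $V$ is at most $0.3$.

Draw $\hat\theta\sim\mu$. Let $n_c$ be the number of samples in group $c$, and put $\kappa=\lfloor10n/d\rfloor$. At most $d/10$ groups have $n_c>\kappa$. By averaging, we can fix a group $c$ and all other coordinates of $\sigma$ so that

$$\frac1N\sum_{j=1}^N\Pr\big(\hat\theta_c=j,\ n_c\le\kappa\ \big|\ \sigma_c=j\big)\ge0.6. \tag{16}$$

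Stop the learner, without output, as soon as it has $\kappa+1$ samples in group $c$. Let $\mathbb P_j$ be the law of the stopped experiment when $\sigma_c=j$. Define $p_0$ by removing the factor $1-\gamma$ in group $c$ and renormalizing, and let $\mathbb P_0$ be the corresponding law.

Fix any history and weight. Let $q_0$ and $q_j$ be the resulting guided distributions, and put $y=q_0(c,j)$. Then $q_j=q_0\,(1-\gamma\mathbf 1_{\{(c,j)\}})/(1-\gamma y)$, so

$$\mathrm{KL}(q_0\|q_j)=-y\ln(1-\gamma)+\ln(1-\gamma y)\le\gamma^2y.$$

Let $\bar n$ be the expected number of samples in group $c$ under $\mathbb P_0$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\gamma^2\bar n$. The events in (16) are disjoint, so Pinsker's and Jensen's inequalities give

$$0.6\le\frac1N+\sqrt{\frac{\gamma^2\bar n}{2N}},\qquad\text{and hence}\qquad\bar n\ge\frac N{50\gamma^2}\ge4.$$

Since $\bar n\le\kappa+1$, we obtain $n\ge dN/(1000\gamma^2)$. This proves (b) and the first term of (a). For unguided sampling with $N=2$, we also have $\bar n\le n\tau/d$, which proves (c).

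**Construction 2: the second term of (a).** Let $A=16\lfloor1/(64\varepsilon)\rfloor$. Then $A\ge128$ and $1/(8\varepsilon)\le A\le1/(4\varepsilon)$. Let $k$ be the largest integer with $2A^{k+1}\le1/\tau$.

If $k\le0$, then $\log(1/\tau)\le2\log(1/\varepsilon)$, and the first term of (a) already dominates. Assume $k\ge1$. Maximality of $k$ gives

$$\log(1/\tau)\le(k+3)\log A\le4k\log(1/\varepsilon). \tag{17}$$

*The class.* For strings $a,y\in[A]^k$, let $J(a,y)$ be the symbol of $a$ at the first position where they differ, with $J(a,a)=0$. Put $d'=\lfloor d/10\rfloor$. A model is a tuple $\theta=(\theta^1,\dots,\theta^{d'})$ of strings in $[A]^k$. The domain is $[d']\times[A]^k\times[A]$, and

$$\ell_\theta(c,y,j)=\mathbf 1\{J(\theta^c,y)=j\}.$$

To bound the VC dimension, consider $m$ points $(c,y_i,j_i)$ in one group. Given $\theta^c$, choose $y_i$ having the longest common prefix with it, of length $\lambda$. If $y_{i'}$ shares a prefix of length less than $\lambda$ with $y_i$, then $J(\theta^c,y_{i'})=J(y_i,y_{i'})$. For all remaining $i'$, the value $J(\theta^c,y_{i'})$ is the same, namely $\theta^c_{\lambda+1}$, or $0$ if $\lambda=k$.

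The loss pattern is thus determined by three choices: the index $i$, one of at most $m$ nested sets of indices, and which label value, if any, equals this common symbol. There are at most $m^2(m+1)$ patterns, which is less than $2^m$ for $m=11$. Each group has VC dimension at most $10$, so Assumption 1 holds.

*Success identifies half of the symbols.* Choose $\sigma\in\Theta$ uniformly, and let $p_\sigma$ be uniform on $\{x:\ell_\sigma(x)=0\}$. The optimal risk is zero, and every support point has mass at least $1/(d'A^{k+1})$.

All points $(c,\sigma^c,j)$ belong to the support, and

$$\sum_{j=1}^A\ell_\mu(c,\sigma^c,j)=\mu\{\theta:\theta^c\ne\sigma^c\}.$$

Suppose that the right side is at least $1/2$ for at least $d'/2$ groups. Then $\ell_\mu\ge1/(2A)\ge2\varepsilon$ on a set of mass at least $1/(2A^{k+1})\ge\tau$, so $C_\tau(\ell_\mu)\ge2\varepsilon$.

Consequently, if the excess risk is at most $\varepsilon$, guessing the most likely string under $\mu$ in each group recovers at least half of the $M=d'k$ symbols of $\sigma$.

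*Reduction to equality tests.* A guided sample can be simulated as follows. Give each point $x$ with $w(x)>0$ an independent exponential clock of rate $w(x)$. Examine the points in clock order and return the first one in the support, or the null symbol if there is none. Since $p_\sigma$ is uniform on its support, this has the correct law. Fix the underlying unit-rate exponential variables and the learner's randomness, all of which are independent of $\sigma$.

To decide whether $(c,y,j)$ is in the support, test "$\sigma^c_i=y_i$?" for $i=1,2,\dots$ until the first negative answer, and then test "$\sigma^c_i=j$?" at that position. If no answer is negative, the point is in the support. Call a symbol *confirmed* once it has received a positive answer. Skip repeated tests and tests on confirmed symbols, since their answers are known.

At most $n$ support points are examined, and each causes at most two new negative answers. A point outside the support causes at most one new negative answer, and when it does, it also confirms a new symbol. The whole run therefore has at most $2n+M$ negative answers.

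*Counting.* After the run, test the guessed value of each symbol, and then test further values in a fixed order until all symbols are confirmed, with the same skipping rule. Let $r_i\in\{0,\dots,A-1\}$ be the total number of negative answers for symbol $i\in[M]$.

The vector $r$ determines the entire transcript: a test on symbol $i$ is negative exactly when that symbol has so far received fewer than $r_i$ negative answers. The transcript determines $\sigma$. Hence $\sigma\mapsto r$ is an injection between two sets of size $A^M$, and $r$ is uniform on $\{0,\dots,A-1\}^M$.

Suppose that $n\le MA/256$, so that $2n+M\le MA/64$. A correctly guessed symbol receives no negative answers after the run. Therefore at most $M/4$ correctly guessed symbols have $r_i\ge A/16$. Excess risk at most $\varepsilon$ then requires at least $M/4$ symbols with $r_i<A/16$. Their expected number is $M/16$, so this has probability at most $1/4$ by Markov's inequality.

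A successful learner must therefore have $n>d'kA/256$. By (17), this is at least a constant times $d\log(1/\tau)/(\varepsilon\log(1/\varepsilon))$. Choosing whichever construction gives the larger bound proves (a). ∎

### A.5 The Unguided Upper Bound in Table 1

Round the losses as in Line 1. By Fact 1, with probability at least $3/4$, a sample from $p$ of size $O\big(d\log(1/(\varepsilon\tau))/(\tau\varepsilon^2)\big)$ has $|\sqrt{\hat p(G)}-\sqrt{p(G)}|\le\varepsilon\sqrt\tau$ for every level set $G$. The map $x\mapsto\min\{1,x^2\}$ is $2$-Lipschitz. By the integral formula in (1), the empirical and true CVaR of every model then differ by at most $2\varepsilon$. An empirical CVaR minimizer thus has excess risk at most $5\varepsilon$, including rounding. ∎
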